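# Asymmetric Distance and the Strength of Local Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Didelez (2006) showed that δ-separation in a local independence graph implies local independence. Her theorem gives no information when separation fails. We introduce the *δ-distance* $d$, which is infinite exactly under δ-separation, and show that it determines the order of the remaining dependence. If parents change intensities by a factor of at most $1+\varepsilon$, local dependence at time $t$ is at most $\varepsilon(K\varepsilon t)^d$, where $K$ does not depend on the number of processes. For Markov processes with a Doeblin condition, $t$ can be replaced by $\min(t,1)$. Under weak interaction the bound extends to arbitrary initial distributions, up to an exponentially small term. The exponents are attained for every graph and every query, and almost every homogeneous composable Markov process has local dependence of exact order $t^d$ as $t\downarrow0$.

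## 1 INTRODUCTION

A local independence graph has one node for each component of a multivariate process. Its arrows record whose past enters whose intensity (Schweder, 1970; Nodelman et al., 2002). The main result of Didelez (2006, Theorem 4.14) derives from the missing arrows the global dynamic Markov property

$$C\ \text{δ-separates}\ A\ \text{from}\ B\quad\Rightarrow\quad A\not\to B\mid C .$$

In a large system with feedback and unobserved components, few sets are separated, and one needs to know how much is lost by ignoring $A$ all the same. Our answer for Markov processes has the form

$$\text{local dependence of }B\text{ on }A\text{ given }C\ \le\ \varepsilon\,\{K\varepsilon\min(t,1)\}^{d}.$$

Here $\varepsilon$ bounds the relative influence of parents and $d$ is read off the graph. The constant $K$ depends on the graph only through its maximal degree. For the processes considered here, Didelez's theorem is the case $d=\infty$. For finite $d$ we prove lower bounds of the same order in $\varepsilon$ and $t$.

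The global property has been established for Markov and marked point processes (Didelez, 2007, 2008; Niemiro, 2024) and for stationary time series (Eichler, 2012). It has been extended to μ-separation and diffusions (Mogensen et al., 2018; Mogensen and Hansen, 2020, 2022), and Boeken and Mooij (2026) give a version for more general stochastic differential equations. Mogensen (2024) characterizes the converse, faithfulness, by conditions on the independence model. All of these results concern exact independence.

Quantitative results exist in other settings. Evans and Schulman (1999) and Polyanskiy and Wu (2017) bound the unconditional information flowing from a source through an acyclic network. Chaudhuri and Richardson (2003) compare partial correlations in singly connected Gaussian networks. Closest to our upper bounds are the estimates of Rebeschini and van Handel (2015) for filters of weakly interacting hidden Markov models in discrete time. These are uniform in time and dimension, but use undirected distance, which does not detect δ-separation.

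As an example, suppose that the wear $u$ of a machine affects its breakdowns $b$. Wear and workload $a$ both affect overheating $w$. Overheating triggers alarms $c$, and alarms lead to changes of workload:

$$a\to w\leftarrow u\to b,\qquad w\to c\to a .$$

None of the sets $\emptyset$, $\{c\}$, $\{w\}$ δ-separates $a$ from $b$. We shall see that they leave dependencies of three different orders.

Section 2 defines the strength of local dependence and Section 3 the δ-distance. Section 4 proves the upper and lower bounds and combines them in Theorem 4.9.

## 2 LOCAL DEPENDENCE

### 2.1 MULTI-STATE PROCESSES

Let $V$ be finite and let $\mathbf Y=(Y_v)_{v\in V}$ be a process on $[0,\infty)$ with law $P$. Its components have countable state spaces $\mathcal S_v$ and right-continuous step paths, and they never jump simultaneously. Write $\mathcal F^A_t$ for the history of $\mathbf Y_A$. Let $\lambda_{v,y}(t)$ be the $\mathcal F^V_t$-intensity of a jump of $Y_v$ to $y$, and put $\lambda_v=(\lambda_{v,y})_y$. We assume bounded intensities and choose the unit of time so that, in the $\ell^1$-norm,

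$$\|\lambda_v(t)\|\le1. \tag{1}$$

Let $G$ be a directed graph on $V$, possibly cyclic, and put $\mathrm{cl}(v)=\{v\}\cup\mathrm{pa}(v)$. Throughout, each node has at most $\Delta\ge1$ parents and at most $\Delta$ children.

We say that $\mathbf Y$ *obeys* $G$ if each $\lambda_v$ is a predictable functional of $\mathbf Y_{\mathrm{cl}(v)}$. This is the local dynamic Markov property. It is equivalent to the pairwise property whenever $\mathcal F^A_t\cap\mathcal F^B_t=\mathcal F^{A\cap B}_t$ for all $A,B,t$ (Didelez, 2006, Corollary 4.7). We fix versions of the functionals that are defined, and satisfy the assumed bounds, on all paths.

In what follows $A,B,C$ are disjoint and $A,B$ are nonempty.

**Definition 2.1** *Strength of local dependence*
With $O=B\cup C$, let

$$D_t(A,B\mid C)=\max_{b\in B}E\left\|E[\lambda_b(t)\mid\mathcal F_t^{A\cup O}]-E[\lambda_b(t)\mid\mathcal F_t^{O}]\right\|.$$

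By the innovation theorem, the two conditional expectations are the intensities of $Y_b$ with and without the history of $\mathbf Y_A$. Hence $A\not\to B\mid C$ if and only if $D_t=0$ for almost all $t$.

**Definition 2.2** *Bounded influence*
The process has *influence at most* $\varepsilon>0$ if $\lambda_{v,y}=\beta_{v,y}(1+\theta_{v,y})$, where $\beta_v$ is a predictable functional of $Y_v$ alone and $0\le\theta_{v,y}\le\varepsilon$.

The baseline $\beta_v$ may vanish, so counting processes and absorbing states are allowed.

We use two standard facts. For the first, let $\beta_v$ be intensities that depend only on $Y_v$ and satisfy (1), with $\lambda_{v,y}=0$ wherever $\beta_{v,y}=0$. Let $Q$ be the law with these intensities and the same initial distribution as $P$. For an interval $I$ put

$$L_v(I)=\exp\Big(\int_I\sum_y(\beta_{v,y}-\lambda_{v,y})(r)\,dr\Big)\prod_{r\in I:\ Y_v\text{ jumps at }r}\frac{\lambda_{v,Y_v(r)}(r)}{\beta_{v,Y_v(r)}(r)}. \tag{2}$$

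Then $dP/dQ=\prod_vL_v((0,t])$ on $\mathcal F^V_t$ (Jacod, 1975; Andersen et al., 1993, Section II.7). The same formula applies to a subsystem $U$ when the paths outside $U$ are held fixed. So $\prod_{v\in U}L_v(I)$ has $Q$-mean one over the paths of $U$ on $I$, given their earlier history.

The second fact is *Poisson domination*. By (1) and thinning, the jump times of the components can be realized as subsets of independent unit-rate Poisson processes. This holds under both $P$ and $Q$.

### 2.2 MARKOV PROCESSES

For bounds that are uniform in time we require the components to forget their own past.

**Definition 2.3** *Resetting Markov process*
A process with influence at most $\varepsilon$ is *$\gamma$-resetting*, $\gamma>0$, if $\lambda_v(t)$ depends on the past only through $\mathbf Y_{\mathrm{cl}(v)}(t^-)$, and $\beta_{v,y}(t)=\beta_v(t;Y_v(t^-),y)$ with

$$\beta_v(t;x,y)\ge\gamma\mu_v(y),\qquad x\ne y,$$

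for some probability distribution $\mu_v$ on $\mathcal S_v$.

Every homogeneous composable finite Markov process (CFMP) with positive transition intensities is of this kind for some $\varepsilon$ and $\gamma$, after rescaling time. One takes $\beta_v$ to be the minimum of the intensities over the states of the parents.

## 3 GRAPHICAL DISTANCE

Let $G^B$ be $G$ without the arrows that start in $B$. We write $\mathrm{An}$ for ancestral closure, a subscript for an induced subgraph, and a superscript $m$ for the moral graph. Following Didelez (2006), $C$ *δ-separates $A$ from $B$* if every path from $A$ to $B$ in $(G^B_{\mathrm{An}(A\cup B\cup C)})^m$ meets $C$.

For $S\subset V$, let $G[S]$ be the graph on $V$ that retains only the arrows pointing into nodes of $S$.

**Definition 3.1** *δ-distance*

$$d(A,B\mid C)=\min\{|S|:\ C\text{ does not δ-separate }A\text{ from }B\text{ in }G[S\cup B]\},$$

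where $\min\emptyset=\infty$.

Thus $d$ counts the components outside $B$ that must respond to their parents before a connection appears. Adding arrows never destroys a connection, so $d=\infty$ if and only if $C$ δ-separates $A$ from $B$ in $G$. Also, $d=0$ if and only if there is an arrow from $A$ to $B$.

We need an auxiliary version. For $O\subset V$ and $A,W\subset V\setminus O$, let $d^\circ(A,W\mid O)$ be the least $|S|$ such that some path from $A$ to $W$ avoids $O$ in $(G[S]_{\mathrm{An}(A\cup W\cup O)})^m$. Ancestors are taken in $G[S]$, and paths of length zero are allowed. For $O=B\cup C$ and $b\in B$ we have

$$d(A,B\mid C)\le d^\circ(A,\mathrm{pa}(b)\setminus O\mid O). \tag{3}$$

Indeed, a path avoiding $O$ relies on no arrow out of $B$. It therefore persists in the moral graph used to test δ-separation in $G[S\cup B]$, where it can be extended to $b$.

The next lemma adapts a reduction from completeness proofs for acyclic graphs (Geiger et al., 1990; Meek, 1995). A *collider* is an inner node of a walk at which two arrowheads meet. All other nodes of the walk are non-colliders.

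**Lemma 3.2** *Connecting tree*
Let $d=d(A,B\mid C)<\infty$ and $O=B\cup C$. Then $G$ contains a subgraph $T$ consisting of

(i) a trail with distinct nodes from some $a\in A$ to some $b\in B$, ending in an arrow $u\to b$, whose non-colliders other than $b$ lie outside $O$;

(ii) for each collider, a directed path from it to $C$, called its *leg*, which may have length zero and meets $O$ only in its last node.

The legs are disjoint and meet the trail only in their first nodes, so $T$ is a tree when directions are ignored. Exactly $d$ nodes of $T$ other than $b$ have a parent in $T$.

**Proof:** Let $S$ attain the minimum, and work in $G[S\cup B]^B$. Define a *route* to be a walk from $A$ to $B$ with no non-collider in $C$, together with a directed walk, or leg, from each occurrence of a collider to $A\cup O$. A route exists: take a path avoiding $C$ in the moral graph and replace each marriage edge by the two arrows into a common child. Choose a route with the fewest edges, counting legs and multiplicities.

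By truncation, no inner node of the walk is in $A\cup B$, and each leg is a path meeting $A\cup O$ only at its end. That end is in $C$, since otherwise the leg could replace the part of the walk before or after its collider.

Suppose that a node occurs twice on the walk, and delete the stretch between the two occurrences. If the merged node is a non-collider, so was one of the occurrences, and the node is not in $C$. If it is a collider and one of the occurrences was a collider, keep that leg. In the remaining case the deleted stretch leaves both occurrences along outgoing arrows. Following it to its first collider, and then following that collider's leg, gives a leg for the merged node. In each case we obtain a smaller route, so the walk has distinct nodes.

Suppose that a leg meets the walk again at $z$. Replace the stretch between its collider and $z$ by the initial part of the leg. If $z$ is now a collider, give it the rest of the leg. Otherwise it was already a non-collider. Similarly, if two legs meet at $z$ off the walk, replace the stretch between their colliders by the two initial parts, and give $z$ the rest of one leg. Both operations give smaller routes, so neither situation occurs.

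Finally, the nodes of $T$ other than $b$ that have a parent in $T$ form a set $S_T\subset S$. The tree lies in $G[S_T\cup B]$ and prevents δ-separation there. Hence $|S_T|=d$. ∎

## 4 QUANTITATIVE MARKOV PROPERTIES

From now on $\tau=\min(t,1)$, and $x^\infty=0$ for every $x\ge0$. The letter $K$ denotes constants that depend only on $\Delta$ and, where these occur in the hypotheses, on $\varepsilon_0$ and $\gamma$.

### 4.1 UPPER BOUNDS

We bound conditional expectations of general local functions, because the lower bounds will need this too.

**Proposition 4.1** *Effect of additional observations*
Let $\mathbf Y$ obey $G$. Let $O\subset V$ and $A,W\subset V\setminus O$ with $|W|\le\Delta$, and put $k=d^\circ(A,W\mid O)$. Let $f$ be a bounded $\ell^1$-valued function of the paths of $W\cup O$ on $[0,t]$, with $\|f(x)-f(x')\|\le1$ whenever $x_O=x'_O$. Put

$$\mathcal D=E\left\|E[f\mid\mathcal F_t^{A\cup O}]-E[f\mid\mathcal F_t^{O}]\right\|.$$

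(i) If the initial states are independent, then $\mathcal D\le(Kt)^{\lceil k/2\rceil}$.

(ii) If also the influence is at most $\varepsilon\le\varepsilon_0$, then $\mathcal D\le(K\varepsilon t)^k$.

(iii) If also $\mathbf Y$ is $\gamma$-resetting and $f$ depends on $\mathbf Y_W$ only through $\mathbf Y_W(t)$, then $\mathcal D\le(K\varepsilon\tau)^k$.

(iv) If the assumptions of (iii) hold except for independence of the initial states, and $\varepsilon\le1/K$, then $\mathcal D\le(K\varepsilon)^k+Ke^{-t/K}$.

The proof exchanges two copies of the process on a random cluster, as in disagreement percolation (van den Berg, 1993). The cluster is built from auxiliary variables in the manner of Edwards and Sokal (1988), and is explored backwards as in information percolation (Lubetzky and Sly, 2016). The difficulty is that both copies are conditioned on the same observed paths, so rare events in the two copies are dependent.

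*Sites.* Divide $(0,t]$ into $n$ intervals $I_1,\dots,I_n$ of length $\ell=t/n$. We allow $n>1$ only in cases (iii) and (iv). A *site* is a pair $s=(v,i)\in V\times[n]$, where $[n]=\{1,\dots,n\}$, and $i$ is its *level*. Put $L_s=L_v(I_i)$, and let $N_s$ count the jumps of $Y_v$ in $I_i$. In case (i) we use the baseline $\beta_{v,y}(r)=\mu_v(y)1\{Y_v(r^-)\ne y\}$, with any positive distribution $\mu_v$. Otherwise we use the given baseline.

Represent $Q$ by variables $\omega_s$ as follows. The variable $\omega_{v,1}$ is the path of $Y_v$ on $[0,\ell]$. For $i\ge2$, $\omega_{v,i}$ consists of two marked Poisson processes on $I_i$:

- *Resets* occur at rate $\gamma$ and replace the state by a draw from $\mu_v$.
- *Ordinary points* occur at rate 1. At such a time $r$, a uniform label moves the state from $x$ to $y\ne x$ with probability $\beta_v(r;x,y)-\gamma\mu_v(y)$.

The $\omega_s$ are independent under $Q$, except that in case (iv) those of level 1 may depend on each other. We extend $P$ to this space by $dP=\prod_sL_s\,dQ$.

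**Lemma 4.2** *Integrating out sites*
Let $R$ be a set of sites, containing all or none of level 1 in case (iv). For fixed $\omega_R$, the $Q$-integral of $\prod_{s\notin R}L_s$ over the remaining variables is one.

**Proof:** Integrate the levels in the order $n,\dots,1$. Given the lower levels, the paths on $I_i$ belonging to sites in $R$ are fixed, and the other paths follow their baseline laws. By the remark after (2), the factors of level $i$ integrate to one. ∎

*Two copies.* Let $\omega_O$ collect the variables in $O\times[n]$. Take $\omega,\omega'$, each with law $P$, such that $\omega_O=\omega'_O$ and the two are conditionally independent given $\omega_O$. Primes refer to the second copy. The conditional law of the other variables depends on $\omega_O$ only through the path of $\mathbf Y_O$.

Put $\underline L_s=e^{-t}1\{N_s=0\}$ in case (i), and $\underline L_s=e^{-\varepsilon\ell}$ otherwise. By (2), $L_s\ge\underline L_s$. In case (i), $L_s\le e^t$ when $N_s=0$. In the other cases, $L_s\le(1+\varepsilon)^{N_s}$. Thus $p_s=1-\underline L_s/L_s$ lies in $[0,1]$, and the inequality $1-1/x\le\log x$ gives

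$$p_s\le N_s+2t\quad\text{in case (i)},\qquad p_s\le\varepsilon(N_s+\ell)\quad\text{otherwise}. \tag{4}$$

Given $(\omega,\omega')$, declare the sites *active* independently, with probabilities $1-(1-p_s)(1-p'_s)\le p_s+p'_s$. Call $s=(v,i)$ *sticky* if $v\notin O$, $i\ge2$, and at least one of $\omega_s,\omega_s'$ contains no reset. A site is *marked* if it is active or sticky. Let $M$ denote the joint law of all these variables.

*The cluster.* An active site $(v,i)$ *calls* the sites $(u,i)$ and, if $i\ge2$, $(u,i-1)$, for all $u\in\mathrm{cl}(v)\setminus O$. A sticky site $(v,i)$ calls $(v,i-1)$. The *seeds* are the sites in $(A\cup O)\times[n]$ and $W\times\{n\}$, together with all of level 1 in case (iv).

Let $R$ consist of the seeds and all sites reached from them by successive calls. Regard the calls made by sites of $R$ as undirected edges on $R$, and let $\Gamma$ be the union of the components meeting $W\times\{n\}$. We say that $\Gamma$ is *bad* if it meets $A\times[n]$ or, in case (iv), level 1.

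**Lemma 4.3** *Exchange*
$\mathcal D\le M(\Gamma\text{ is bad})$.

**Proof:** Let $\varphi$ be the vector of signs of $E[f\mid\mathcal F_t^{A\cup O}]-E[f\mid\mathcal F_t^{O}]$. Then

$$\mathcal D=E_M\langle\varphi(\mathbf Y_{A\cup O}),f-f'\rangle ,$$

and the integrand has absolute value at most one. Partition the space according to the value $R_0$ of $R$ and the sets $U$ and $J$ of active and sticky sites in $R$. The exploration defining $R$ inspects only sites of $R$. Each part is therefore just the event that the active and sticky sites in $R_0$ are $U$ and $J$. It determines $\Gamma$. We show that a part on which $\Gamma$ is not bad contributes zero.

On this part, the sets $R_0$, $\Gamma$ and $R_0\setminus\Gamma$ are closed under calls. Let $X$ be any one of them. If $(v,i)\in X$ and $v\notin O$, then $Y_v(i\ell)$ is determined by $\omega_X$. For a non-sticky site this holds because $i=1$ or there is a reset, and for a sticky site it follows by induction on $i$. Consequently $L_s$ is determined by $(\omega_X,\omega_O)$ for every active $s\in X$, and $f$ is determined by $(\omega_\Gamma,\omega_O)$. The same functions serve for the second copy.

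Let $Z$ be the $P$-density of $\omega_O$ with respect to $Q$, and let $Q^{(2)}$ be the two-copy construction applied to $Q$. The contribution of the part is the $Q^{(2)}$-integral of

$$\frac{\langle\varphi,f-f'\rangle}{Z(\omega_O)}\prod_{s\in U}(L_sL'_s-\underline L_s\underline L'_s)\prod_{s\in R_0\setminus U}\underline L_s\underline L'_s\prod_{s\notin R_0}L_sL'_s$$

over the event that $Z>0$ and the sticky sites in $R_0$ are $J$. Only the last product involves variables outside $R_0$. By Lemma 4.2 it integrates to one.

Now exchange $\omega_s$ and $\omega'_s$ for all $s\in\Gamma$. This preserves $Q^{(2)}$; in case (iv) we use here that $\Gamma$ avoids level 1. It also preserves $Z$, stickiness and each factor of the two remaining products. It leaves $\varphi$ unchanged, because $\Gamma$ avoids $A\times[n]$, and it exchanges $f$ with $f'$. So the integral equals its own negative. ∎

Let $q(m,j)$ be the largest probability that all sites of $U$ are active and all sites of $J$ are sticky, over disjoint sets with $|U|=m$ and $|J|=j$. It is zero if there are no such sets. Put $\kappa=9(\Delta+1)^4$.

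**Lemma 4.4** *Size of a bad cluster*
For $1\le k<\infty$, in cases (i)–(iii),

$$M(\Gamma\text{ is bad})\le\sum_{j\ge0}(2\kappa)^{k+j}q(k,j). \tag{5}$$

For $k=\infty$ the right side is replaced by zero. In case (iv) the same bounds hold after adding

$$(2\kappa)^{n-1}\max_{m+j=n-1}q(m,j). \tag{6}$$

**Proof:** Suppose that $\Gamma$ meets $A\times[n]$ and, in case (iv), avoids level 1. Let $S$ be the set of nodes that have an active site in $\Gamma$. Every site of $\Gamma$ is reached by calls within $\Gamma$ from a seed whose node is in $A\cup W\cup O$. Each such call either stays at the same node or passes from a node of $S$ to a parent. So all nodes of $\Gamma$ belong to $\mathrm{An}(A\cup W\cup O)$ in $G[S]$.

Project a path in $\Gamma$ from $W\times\{n\}$ to $A\times[n]$ onto $V$. Sites in $O\times[n]$ are never called. Any node of $O$ on the projected walk therefore lies between two of its parents outside $O$, which are equal or married. Skipping these nodes gives a walk avoiding $O$ in $(G[S]_{\mathrm{An}(A\cup W\cup O)})^m$. Thus $\Gamma$ contains at least $k$ active sites, which is impossible if $k=\infty$.

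If $\Gamma$ meets level 1, it contains a call from level $i$ to level $i-1$ for each $i\ge2$, and hence at least $n-1$ marked sites.

To count the possibilities, join $(v,i)$ and $(w,i')$ when $\mathrm{cl}(v)\cap\mathrm{cl}(w)\ne\emptyset$ and $|i-i'|\le1$. Add a root, joined to the sites $(v,n)$ with $\mathrm{cl}(v)\cap W\neq\emptyset$. This graph has degrees at most $3(\Delta+1)^2$. Two calls with a common endpoint are made by equal or adjacent sites, so the root and the marked sites of $\Gamma$ form a connected set.

A connected set consisting of the root and $r$ sites is traced by a walk of length $2r$ around a spanning tree. There are therefore at most $\kappa^r$ such sets, and each can be split into $U$ and $J$ in $2^r$ ways. Grow a connected set of marked sites from the root, one site at a time. Stopping when it contains $k$ active sites gives (5). Stopping when it contains $n-1$ sites gives (6). ∎

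**Lemma 4.5** *Probabilities of marks*

(a) In case (i), $q(m,0)\le2^m(3t)^{\lceil m/2\rceil}$.

(b) In the other cases, $q(m,0)\le(6\varepsilon\ell)^m$ if $\ell\ge1$. If moreover $\mathbf Y$ is $\gamma$-resetting and $\varepsilon\le\gamma/2$, then

$$q(m,j)\le(6\varepsilon\ell)^m\big(\sqrt2\,e^{-\gamma\ell/8}\big)^j .$$

(c) In case (ii) with $t\le1$, $q(m,0)\le(K\varepsilon t)^m$.

**Proof:** (a) Expand $\prod_{s\in U}(p_s+p_s')$. Each of the $2^m$ terms has at least $\lceil m/2\rceil$ factors from one copy. Keep that many, bound the others by one, and use (4) and Poisson domination.

(b) By (4), the probability in question is at most

$$\varepsilon^mE_M\Big[1\{J\text{ is sticky}\}\prod_{s\in U}\big((N_s+\ell)+(N'_s+\ell)\big)\Big]. \tag{7}$$

A Poisson variable $N$ with mean $\ell\ge1$ has $EN^4\le15\ell^4$, so $N+\ell$ has $L^4$-norm at most $3\ell$. Expand the product. By Hölder's inequality between the copies and Poisson domination within each copy, every term has $L^2$-norm at most $(3\ell)^m$. Hence (7) is at most $(6\varepsilon\ell)^mM(J\text{ is sticky})^{1/2}$.

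If a site of level at least 2 has no reset, then $L_s\le(1+\varepsilon)^{N_s^*}$, where $N_s^*$ counts the ordinary points of $\omega_s$. For a set $J_1$ of such sites, Lemma 4.2 with $R=J_1$ gives

$$P(\text{no reset in }J_1)\le\prod_{s\in J_1}E_Q\big[(1+\varepsilon)^{N^*_s}1\{\text{no reset at }s\}\big]=e^{-(\gamma-\varepsilon)\ell|J_1|}.$$

If $J$ is sticky, assign to each of its sites a copy without a reset there. There are $2^j$ assignments, and in each of them one copy receives at least $j/2$ sites. So $M(J\text{ is sticky})\le2^je^{-\gamma\ell j/4}$.

(c) Here sites are nodes. The Cauchy–Schwarz inequality would lose half the power of $t$, so we argue differently. After expanding (7), it suffices to prove

$$E_M\prod_{v\in U_1}N_v\prod_{v\in U_2}N'_v\le(Kt)^{|U_1|+|U_2|} \tag{8}$$

for disjoint $U_1,U_2$. Since $N_v=N'_v$ on $O$, we may assume $U_2\cap O=\emptyset$.

Put $\rho=\max(2,1+\varepsilon_0)$. Let $X$ be the set of children of $U_2$ outside $U_2$, and let $N'_X=\sum_{v\in X}N'_v$. Given $\omega$ and $\omega'_{V\setminus U_2}$, the $Q$-density of $\omega'_{U_2}$ is proportional to $\prod_{v\in U_2\cup X}L'_v$. Each factor lies between $e^{-\varepsilon_0}$ and $\rho^{N'_v}$. Also $|X|\le\Delta|U_2|$ and $E_Q[N_v\rho^{N_v}]\le\rho e^{\rho}t$. It follows that

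$$E_M\Big[\prod_{v\in U_2}N'_v\ \Big|\ \omega,\omega'_{V\setminus U_2}\Big]\le(Kt)^{|U_2|}\rho^{N'_X}.$$

Now apply Hölder's inequality with exponents $r/(r-1)$ and

$$r=2+\frac{\log(1/t)}{\log\rho}.$$

This choice gives $t\rho^r=\rho^2$ and $t^{-1/r}\le\rho$. A Poisson variable with mean $t\le1$ has $EN^{r/(r-1)}\le EN^2\le2t$. By Poisson domination,

$$E_M\Big[\rho^{N'_X}\prod_{v\in U_1}N_v\Big]\le(2t)^{|U_1|(1-1/r)}\exp(|X|t\rho^r/r)\le(2\rho t)^{|U_1|}e^{\rho^2\Delta|U_2|}.$$

This proves (8). ∎

**Proof of Proposition 4.1:** Since $\mathcal D\le1$, we may assume $k\ge1$. For $n=1$ there are no sticky sites. Lemmas 4.3 and 4.4 then give $\mathcal D=0$ if $k=\infty$, and $\mathcal D\le(2\kappa)^kq(k,0)$ otherwise. With Lemma 4.5 this proves (i) and (ii), and also (iii) for $k=\infty$.

Choose $\ell_0\ge1$ with $2\sqrt2\,\kappa e^{-\gamma\ell_0/8}\le1/2$. For $t<\ell_0$, (iii) follows from (ii), and (iv) is trivial for large $K$. Let $t\ge\ell_0$. We may assume $\varepsilon\le\gamma/2$: with $K\ge2/\gamma$, larger values make (iii) trivial and are excluded in (iv).

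Take $n=\lfloor t/\ell_0\rfloor$, so that $\ell_0\le\ell<2\ell_0$. By Lemma 4.5(b), the sum (5) is at most $2(24\kappa\ell_0\varepsilon)^k$. This proves (iii). If also $24\kappa\ell_0\varepsilon\le1/2$, then (6) is at most $2^{-(n-1)}\le4\cdot2^{-t/\ell_0}$. This proves (iv). ∎

### 4.2 LOWER BOUNDS

In this subsection all state spaces are finite and have at least two elements. Fix $A,B,C$ with $d<\infty$, put $O=B\cup C$, and take $T,a,u,b$ from Lemma 3.2.

Choose surjections $\sigma_v:\mathcal S_v\to\{-1,1\}$, and positive distributions $\mu_v$ that give each sign probability $1/2$. Abbreviate $\sigma_v(Y_v(t))$ by $\sigma_v(t)$. Since $\sigma_a(t)$ is $\mathcal F_t^{A}$-measurable and bounded by one, every process satisfies

$$D_t(A,B\mid C)\ge\Psi_t:=\sum_yE\big|\mathrm{Cov}(\lambda_{b,y}(t),\sigma_a(t)\mid\mathcal F_t^O)\big|. \tag{9}$$

For $0<\varepsilon\le1$ define the *parity process* as follows. Its initial law is $\bigotimes_v\mu_v$. Each component has *noise updates* at rate $1/2$, at which its state is drawn from $\mu_v$. A node with parents in $T$ also has *copy updates* at rate $\varepsilon/4$. At these, its state is drawn from $\mu_v$ conditioned on its sign being the product of the signs of those parents.

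The intensity of a jump to $y\ne Y_v(t^-)$ is then

$$\tfrac12\mu_v(y)\Big(1+\varepsilon\,1\Big\{\sigma_v(y)=\prod_{w\in\mathrm{pa}_T(v)}\sigma_w(t^-)\Big\}\Big), \tag{10}$$

with the $\varepsilon$-term omitted if $v$ has no parent in $T$. This is a homogeneous CFMP with positive intensities. It satisfies (1), has influence at most $\varepsilon$ and is $\frac12$-resetting. It obeys $T$, with the remaining nodes isolated, and hence obeys $G$.

**Proposition 4.6** *Lower bound at all times*
There is $c_d>0$, depending only on $d$, such that the parity process satisfies $\Psi_t\ge c_d\,\varepsilon(\varepsilon\tau)^d$ whenever $\varepsilon\tau\le c_d$.

**Proof:** All signs are taken at time $t$. Let $\chi$ be the product of the signs at the ends of the legs, which is $\mathcal F_t^O$-measurable. By (10), and because $\mu_b(y)\le1/2$ for all $y$,

$$\frac8\varepsilon\,\Psi_t\ \ge\ E\big|\mathrm{Cov}(\sigma_u,\sigma_a\mid\mathcal F^O_t)\big|\ \ge\ E[\chi\sigma_a\sigma_u]-E\big|E[\sigma_a\mid\mathcal F_t^O]\big|. \tag{11}$$

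Given the times and types of the updates, $\chi\sigma_a\sigma_u$ is a monomial in the independent fair signs drawn initially and at noise updates. Its conditional mean is therefore 0 or 1.

Consider the nodes of $T$ other than $b$. There are at most $2d+1$ of them, because the number without a parent exceeds the number of colliders by one. Suppose that during $(t-\tau,t]$ none of them has a noise update, and each of the $d$ nodes with parents has exactly one copy update, parents before children. The colliders cut the trail from $a$ to $u$ into segments, and on this event the sign is constant on each segment. The end of each leg carries the product of the signs of the two adjacent segments. Every segment thus enters $\chi\sigma_a\sigma_u$ twice, and the product is 1. Hence

$$E[\chi\sigma_a\sigma_u]\ge e^{-(2d+1)/2-d/4}\,\frac{(\varepsilon\tau/4)^d}{d!}. \tag{12}$$

For the last term of (11), reverse all initial and noise signs at the non-colliders of the trail other than $b$. This preserves the law and reverses the sign processes of those nodes. Each collider has two reversed parents, so the colliders and their legs are unaffected. Therefore $E[\sigma_a\mid\mathcal F_t^{O\setminus\{b\}}]=0$.

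In the graph $T$ we have $d^\circ(\{b\},\{a\}\mid O\setminus\{b\})=d+1$. To see this, note that $T$ is a tree, so a connection needs every arrow of the trail. It also needs every collider to be in the ancestral set, which requires every arrow of its leg.

Apply Proposition 4.1(iii) in $T$, with $\Delta=2$ and $f=\sigma_a/2$. We obtain

$$E\big|E[\sigma_a\mid\mathcal F_t^O]\big|\le2(K\varepsilon\tau)^{d+1}$$

with an absolute constant $K$. For small $\varepsilon\tau$ this is at most half the right side of (12). ∎

Let $\Theta$ be the parameter set of the homogeneous CFMPs that obey $G$ and have positive transition intensities and a positive product initial distribution. It is an open subset of an affine space. We pass from one example to almost all of $\Theta$ by a polynomial argument, as Meek (1995) did for Bayesian networks.

**Proposition 4.7** *Generic lower bound*
Outside the zero set of a nonzero polynomial on $\Theta$, we have $\liminf_{t\downarrow0}\Psi_t/t^d>0$.

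**Proof:** Describe a path of $\mathbf Y_O$ on $[0,t]$ by its successive states $h=(z_0,\dots,z_m)$ and its jump times $ts_1<\dots<ts_m$. Consecutive states differ in one component. Partition the generator $\mathbf Q$, the initial distribution $\pi$ and any function $g$ of the state into blocks according to the value of $\mathbf Y_O$. Put

$$Z_h(g)=\pi_{z_0}^{\top}e^{ts_1\mathbf Q_{z_0z_0}}\mathbf Q_{z_0z_1}e^{t(s_2-s_1)\mathbf Q_{z_1z_1}}\cdots\mathbf Q_{z_{m-1}z_m}e^{t(1-s_m)\mathbf Q_{z_mz_m}}g_{z_m}.$$

For $m=0$ there is the single exponential $e^{t\mathbf Q_{z_0z_0}}$, and no integration below. The path has density $t^mZ_h(1)$ in $s$, and the conditional mean of $g(\mathbf Y(t))$ is $Z_h(g)/Z_h(1)$. Viewing $\lambda_{b,y}$ and $\sigma_a$ as functions of the state, we get

$$\Psi_t=\sum_{y,h}t^m\int\frac{|F_{h,y}|}{Z_h(1)}\,ds,\qquad F_{h,y}=Z_h(\lambda_{b,y}\sigma_a)Z_h(1)-Z_h(\lambda_{b,y})Z_h(\sigma_a). \tag{13}$$

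Each $F_{h,y}$ is a power series in $t$ that converges uniformly in $s$ for bounded $t$. Its coefficients are polynomials in $s$ and the parameters. At any point of $\Theta$, each $Z_h(1)$ is bounded above and away from zero for $t\le1$, uniformly in $s$. The paths with $m>d$ have probability $O(t^{d+1})$, so they contribute $O(t^{d+1})$ to (13).

For the parity process with $\varepsilon=1$, Proposition 4.6 shows that $\Psi_t$ is not $O(t^{d+1})$. So there are $h,y,s^*$ and $j\le d-m$ such that the coefficient of $t^j$ in $F_{h,y}$ is nonzero at $s^*$ for this process. With $s^*$ fixed, that coefficient is a nonzero polynomial on $\Theta$.

Take a parameter at which it does not vanish. Let $j'\le j$ be the lowest order whose coefficient is not identically zero in $s$. The corresponding term of (13) is at least a positive multiple of $t^{m+j'}\ge t^d$ for small $t$, and all other terms are nonnegative. ∎

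Without bounded influence the order can be larger than $t^d$, because a rare observed event may have two competing explanations.

**Proposition 4.8** *Competing explanations*
For every $r\ge1$ there is a process satisfying (1), with independent initial states, and a query with $d=2r-1$ such that $\liminf_{t\downarrow0}D_t/t^{r}>0$.

**Proof:** Take binary components on the graph

$$u_1\to\cdots\to u_r\to c\leftarrow w_r\leftarrow\cdots\leftarrow w_1\to b,$$

with $A=\{u_1\}$, $B=\{b\}$ and $C=\{c\}$. Then $d=2r-1$. We denote states by the names of their nodes. Let $u_1,w_1$ be independent fair bits, constant in time. The other components start at 0 and can only jump to 1. The rate of $c$ is $(u_r+w_r)/2$, and every other rate equals the state of the parent.

Let $t\le1$, and put $g(s)=P(w_r(s)=1\mid w_1=1)\ge e^{-1}s^{r-1}/(r-1)!$ for $s\le1$. If both bits are 0, then $c$ never jumps. If exactly one is 1, the jump time of $c$ has a density $\nu(s)\ge g(s)/(2e)$. If both are 1, its density is at most $g(s)\le2e\nu(s)$.

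On the event that $c$ has jumped by time $t$ and $b$ has not, Bayes' formula gives $P(w_1=0\mid\mathcal F_t^O)\ge1/(2+2e)$. If we also learn that $u_1=0$, then $w_1=1$ is certain, and the conditional intensity of $b$ rises by at least $1/(2+2e)$. This happens with probability $\frac14e^{-t}\int_0^t\nu(s)\,ds$, which is at least a positive multiple of $t^r$. ∎

### 4.3 THE GLOBAL PROPERTY

**Theorem 4.9** *Quantitative global dynamic Markov property*
Let $\mathbf Y$ obey $G$ and satisfy (1). Write $d=d(A,B\mid C)$ and $D_t=D_t(A,B\mid C)$. The following bounds hold for all $t>0$, with $K$ depending only on $\Delta$ and, where they occur, on $\varepsilon_0$ and $\gamma$.

(i) If the initial states are independent, then $D_t\le2(Kt)^{\lceil d/2\rceil}$.

(ii) If also the influence is at most $\varepsilon\le\varepsilon_0$, then $D_t\le\varepsilon(K\varepsilon t)^d$.

(iii) If also $\mathbf Y$ is $\gamma$-resetting, then

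$$D_t\le\varepsilon\{K\varepsilon\min(t,1)\}^d .$$

(iv) If $\mathbf Y$ is $\gamma$-resetting with influence at most $\varepsilon\le1/K$, then for every initial distribution

$$D_t\le\varepsilon\{(K\varepsilon)^d+Ke^{-t/K}\}.$$

If such a process is indexed by $\mathbb R$ and histories extend to $-\infty$, then $D_t\le\varepsilon(K\varepsilon)^d$.

The exponents are sharp in the following sense. In (v) and (vi), the graph and the finite state spaces, each with at least two elements, are arbitrary.

(v) For every $A,B,C$ with $d<\infty$ and every $\varepsilon\le1$, some homogeneous CFMP satisfying the assumptions of (iii) with $\gamma=1/2$ has $D_t\ge c_d\,\varepsilon\{\varepsilon\min(t,1)\}^d$ whenever $\varepsilon\min(t,1)\le c_d$.

(vi) For all parameters in $\Theta$ outside a proper algebraic subset, and simultaneously for all $A,B,C$ with $d<\infty$,

$$0<\liminf_{t\downarrow0}D_t/t^d\le\limsup_{t\downarrow0}D_t/t^d<\infty .$$

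For these parameters, $A\not\to B\mid C$ holds if and only if $C$ δ-separates $A$ from $B$.

(vii) For every odd $d$, the exponent in (i) is attained by some graph and process.

**Proof:** For each $b\in B$ apply Proposition 4.1 with $O=B\cup C$ and $W=\mathrm{pa}(b)\setminus O$. In (i) take $f=\lambda_b(t)/2$. In (ii)–(iv) take $f=\lambda_b(t)/\varepsilon$, which is admissible because $\beta_b$ is determined by $\mathbf Y_O$ and $\|\beta_b\|\le1$. In the Markov case we may replace $\mathbf Y(t^-)$ by $\mathbf Y(t)$, since they agree almost surely. By (3) we have $k\ge d$. Since also $\mathcal D\le1$, the bounds remain valid with $d$ in place of $k$.

For a process indexed by $\mathbb R$, apply the first bound of (iv) on $[t-r,t]$. Then let $r\to\infty$ and use martingale convergence.

Part (v) follows from (9) and Proposition 4.6. The lower bound in (vi) follows from (9) and Proposition 4.7, as there are finitely many triples. The upper bound, and $D_t=0$ for $d=\infty$, follow from (ii) after rescaling time. Part (vii) is Proposition 4.8. ∎

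The exact global property needs a condition on the initial distribution. If $u\to b$ is the only arrow and $Y_a(0)=Y_u(0)$ is random, then $a$ is δ-separated from $b$ but can predict its intensity. Part (iv) shows that under weak interaction every such violation dies out exponentially, at a rate independent of the size of the system.

We return to the machine of the Introduction, with $A=\{a\}$ and $B=\{b\}$. Parts (iii) and (v) give the following worst-case orders for small $\varepsilon\tau$.

| $C$ | smallest set $S$ | $d$ | order of $D_t$ |
|---|---|---|---|
| $\{w\}$ | $\{w\}$ | 1 | $\varepsilon^2\tau$ |
| $\{c\}$ | $\{w,c\}$ | 2 | $\varepsilon^3\tau^2$ |
| $\emptyset$ | $\{w,c,a\}$ | 3 | $\varepsilon^4\tau^3$ |
| $\{u\}$ | none | $\infty$ | 0 |

A direct effect of workload on breakdowns would be of order $\varepsilon$. When wear is unobserved, adjusting for overheating produces the largest spurious dependence of the three choices, and making no adjustment produces the smallest.

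## 5 DISCUSSION

The bounds do not depend on the sizes of $A$, $C$ or $V$, so they justify local approximations in large, partially observed systems. Suppose that, in predicting $Y_b$, we discard every observed component at distance more than $r$ from $b$ in $G^m$. A shortest connecting path uses the family of each node at most once, so $d\ge r$. In the setting of Theorem 4.9(iii), the mean error in the intensity is then at most $\varepsilon(K\varepsilon)^r$ at all times.

The exponents also carry information that the independence model lacks. The chains $a\to u_1\to\dots\to u_k\to b$ with unobserved $u_i$ have the same δ-separations between $a$ and $b$ for every $k$. By part (vi), the law of $(Y_a,Y_b)$ generically determines $k$.

The constants have not been optimized, and for finite $d$ the long-run bounds are informative only when $K\varepsilon<1$. Unbounded intensities and diffusions are not covered. Without bounded influence, the worst-case exponent of $t$ for a given graph and query lies between $\lceil d/2\rceil$ and $d$. We have not determined it in general.
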